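# Minimal Sections of Operators of Type (D) and an Isomorphic Characterization of Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** As its parameter tends to zero, the Moreau–Yosida regularization of a maximal monotone operator of type (D) clusters weak-∗, at each point of the domain, on the values of least norm. We ask how much of the operator these values retain. In any real Banach space, a selection of them (a minimal section) determines the operator among all maximal monotone operators with the same domain. In Hilbert spaces a classical theorem says more: the minimal section is *principal*, that is, it decides membership in the graph over the whole closure of the domain. We prove that this theorem fails, already for the subdifferential of a sublinear function, in every Banach space not isomorphic to a Hilbert space. Thus it holds for some equivalent norm exactly when the space is isomorphic to a Hilbert space. It holds for all equivalent norms exactly when the space is finite-dimensional.

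**Keywords** Maximal monotone operator · Operators of type (D) · Moreau–Yosida regularization · Minimal section · Principal section · Birkhoff–James orthogonality

**Mathematics Subject Classifications (2020)** 47H05 · 46C15 · 46B20 · 49J52

## 1 Introduction

Throughout, $X$ is a real Banach space, regarded as a subspace of its bidual $X^{**}$, and $\langle\cdot,\cdot\rangle$ is the pairing of $X$ or $X^{**}$ with the dual $X^*$. We identify an operator $T:X\rightrightarrows X^*$ with its graph and write $\mathrm{Dom}(T)$ for its domain. If $T$ is maximal monotone, its values are convex and weak-∗ closed, so
$$T^0(x)=\{x^*\in T(x)\mid \|x^*\|=\mathrm{dist}(0,T(x))\}$$
is nonempty for each $x\in\mathrm{Dom}(T)$. A *minimal section* of $T$ is a map $s:\mathrm{Dom}(T)\to X^*$ with $s(x)\in T^0(x)$ for all $x$. It is *principal* if, for all $x\in\overline{\mathrm{Dom}(T)}$ and $x^*\in X^*$,
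$$\langle y-x,s(y)-x^*\rangle\ge 0\quad\forall y\in \mathrm{Dom}(T)\qquad\Longrightarrow\qquad x^*\in T(x). \tag{1}$$

In a Hilbert space the minimal section is the pointwise limit on $\mathrm{Dom}(T)$, as $\lambda\downarrow0$, of the Moreau–Yosida regularization $T_\lambda$, and it is principal [2, Proposition 2.7]. Consequently, a maximal monotone operator $S$ such that
$$T^0\subset S,\qquad \mathrm{Dom}(S)\subset\overline{\mathrm{Dom}(T)} \tag{2}$$
must be equal to $T$ [2, Corollary 2.2]. These facts come from the theory of nonlinear semigroups; see also [4].

Brezis, Crandall and Pazy [3] defined $T_\lambda$ in strictly convex reflexive spaces with strictly convex duals. Marques Alves and Svaiter [10] defined it for operators of type (D) in any Banach space, *keeping the given norm*. Their regularization still clusters on $T^0$ as $\lambda\downarrow 0$. Since $T^0$ depends on the norm while $T$ does not, one may ask for which norms this limit retains as much of $T$ as it does in a Hilbert space.

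The closest earlier results concern points of the domain itself. Nguyen and Khanh [12, Theorem 3.2, Remark 3.4] expressed the support function of $T(x)$ in terms of $T^0$, and deduced Eq. 1 for $x\in\mathrm{Dom}(T)$, when $X$ and $X^*$ are uniformly convex. Tran, Nguyen and Hien [13, Theorem 4.1, Corollary 4.2] extended the formula, and the resulting uniqueness theorem, to operators of type (D). They assume that $X^*$ and $X^{**}$ are strictly convex and that $X$ and $X^*$ have Kadec–Klee properties. We know of no earlier study of Eq. 1 on the *closure* of the domain outside Hilbert spaces.

Our aim is to treat both cases in general Banach spaces. For $T$ of type (D) and $x\in\mathrm{Dom}(T)$, we show that no assumption on the norm is needed (Theorem 3.2 and Corollary 3.3). On the closure of the domain the answer is the opposite. In *every* Banach space not isomorphic to a Hilbert space, for instance in $\ell_p$ with $p\ne2$, there are distinct subdifferentials $T$ and $S$ which satisfy Eq. 2 and even have the same values of least norm on $\mathrm{Dom}(T)$. This gives our main result, Theorem 5.3: principality of minimal sections characterizes Hilbert spaces up to isomorphism. The characterization cannot be made isometric. On an infinite-dimensional Hilbert space, norms with the property and norms without it, none of them induced by an inner product, occur arbitrarily close to the original norm (Corollary 5.4).

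## 2 Notation and Basic Results

The *support function* of a nonempty, convex, weak-∗ closed set $K\subset X^*$ is
$$\sigma_K(y)=\sup_{u\in K}\langle y,u\rangle,\qquad y\in X.$$
It is proper, lower semicontinuous and sublinear, it determines $K$, and
$$\partial\sigma_K(y)=\{u\in K\mid \langle y,u\rangle=\sigma_K(y)\}. \tag{3}$$

For $T$ maximal monotone, let $\widetilde T$ be the set of all $(x^{**},x^*)\in X^{**}\times X^*$ such that $\langle x^{**}-y,x^*-y^*\rangle\ge0$ for every $(y,y^*)\in T$. Following Gossez [6], $T$ is *of type (D)* if each point of $\widetilde T$ is the weak-∗ $\times$ norm limit of a bounded net in $T$. Subdifferentials of proper lower semicontinuous convex functions are maximal monotone of type (D). For the duality mapping $J=\partial\frac12\|\cdot\|^2$, the operator $\widetilde J$ is the inverse of the duality mapping of $X^*$ [6].

If $T$ is of type (D) and $\lambda>0$, the *Moreau–Yosida regularization* of [10] is given by
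$$x^*\in T_\lambda(x)\iff \exists\, z^{**}\in X^{**}:\quad x^*\in\widetilde T(z^{**}),\quad -\lambda x^*\in\widetilde J(z^{**}-x). \tag{4}$$
It is maximal monotone and its domain is $X$ [10, Theorem 4.6]. We will also use the following approximate version of Eq. 4, which stays in $X$. It is stated in [11] for operators of type (NI), a class which coincides with type (D) [9].

**Theorem 2.1** ([11, Corollary 3.7]) *Let $T$ be maximal monotone of type (D), $(z,z^*)\in X\times X^*$ and $\lambda,\varepsilon>0$. There is $(y,y^*)\in T$ such that*
$$\frac1{2\lambda}\|y-z\|^2+\frac\lambda2\|y^*-z^*\|^2+\langle y-z,y^*-z^*\rangle\le\varepsilon .$$

For a vector $x$ and a subspace $E$ of $X$, we write $x\perp E$ if $\mathrm{dist}(x,E)=\|x\|$. This is Birkhoff–James orthogonality. For $x\neq0$, by the Hahn–Banach theorem, it holds if and only if some $u\in X^*$ of norm one vanishes on $E$ and satisfies $\langle x,u\rangle=\|x\|$.

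We need two classical theorems. The first is due to Krein, Krasnosel'skii and Milman, and the second to Lindenstrauss and Tzafriri.

**Theorem 2.2** ([8, Lemma 2.c.8]) *If $E,B$ are subspaces of $X$ and $\dim E<\dim B<\infty$, then $B$ contains a unit vector $b$ with $b\perp E$.*

**Theorem 2.3** ([7]; see also [1, Section 12.4]) *Let $Z$ be a Banach space and $M<\infty$. If every finite-dimensional subspace of $Z$ is the range of a projection on $Z$ of norm at most $M$, then $Z$ is isomorphic to a Hilbert space.*

## 3 Minimal Sections of Type (D) Operators

In this section $T:X\rightrightarrows X^*$ is maximal monotone of type (D). We first check that the familiar behavior of $T_\lambda$ as $\lambda\downarrow0$ (compare [3, Lemma 1.3] and [13, Lemma 3.3]) persists for an arbitrary norm.

**Proposition 3.1** *Let $x\in X$ and $x_\lambda^*\in T_\lambda(x)$ for $\lambda>0$. If $x\in\mathrm{Dom}(T)$, then $\|x^*_\lambda\|\le\mathrm{dist}(0,T(x))$ and every weak-∗ cluster point of $x_\lambda^*$ as $\lambda\downarrow0$ lies in $T^0(x)$. Otherwise $\|x_\lambda^*\|\to\infty$ as $\lambda\downarrow 0$.*

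*Proof* The point $z^{**}$ given by Eq. 4 satisfies $\|z^{**}-x\|=\lambda\|x^*_\lambda\|$ and $\langle z^{**}-x,x^*_\lambda\rangle=-\lambda\|x^*_\lambda\|^2$. Since $x_\lambda^*\in\widetilde T(z^{**})$, for any $(y,y^*)\in T$ we have
$$\langle x-y,x_\lambda^*-y^*\rangle\ge\lambda\|x_\lambda^*\|\big(\|x_\lambda^*\|-\|y^*\|\big)\ge-\frac\lambda4\|y^*\|^2 .$$
By maximality, every weak-∗ cluster point belongs to $T(x)$. If $x\in\mathrm{Dom}(T)$, taking $y=x$ gives the bound on $\|x_\lambda^*\|$, and the bound passes to cluster points. If $T(x)=\emptyset$, there are no cluster points, so $\|x_\lambda^*\|\to\infty$ by the Banach–Alaoglu theorem. □

The next theorem removes the geometric assumptions from [12, Theorem 3.2] and [13, Theorem 4.1]. As in those papers, we solve a resolvent inclusion for a translate of $T$. Their convergence argument is replaced by an estimate.

**Theorem 3.2** *Let $s$ be a minimal section of $T$, $x\in\mathrm{Dom}(T)$ and $v\in X$. Then*
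$$\sigma_{T(x)}(v)=\liminf_{t\downarrow0,\ w\to v}\langle w,s(x+tw)\rangle ,$$
*where $w=v$ is allowed and the pairing is read as $\infty$ if $x+tw\notin\mathrm{Dom}(T)$.*

*Proof* Monotonicity gives $\langle w,s(x+tw)\rangle\ge\langle w,p\rangle$ for all $p\in T(x)$. So the lower limit is at least $\sigma:=\sigma_{T(x)}(v)$. For the reverse inequality we may assume $\sigma<\infty$.

If $(y_t,y_t^*)\in T$, $y_t\to x$ as $t\downarrow0$, and $(y_t^*)$ is bounded, then the weak-∗ cluster points of $(y_t^*)$ lie in $T(x)$ by maximality. Therefore
$$\limsup_{t\downarrow0}\,\langle v,y_t^*\rangle\le\sigma. \tag{5}$$

Fix $\delta>0$. Choose $p\in T(x)$ with $\langle v,p\rangle>\sigma-\delta$, and then $\mu\in(0,1]$ with $\mu\|p\|^2\le\delta$. For $0<t<1$, apply Theorem 2.1 with $(z,z^*)=(x+tv,p)$, $\lambda=t\mu$ and $\varepsilon=t^2$. Write the resulting point of $T$ as $(x+tw_t,q_t)$. Dividing by $t$ and using $\langle w_t,q_t-p\rangle\ge0$, we obtain
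$$\frac1{2\mu}\|w_t-v\|^2+\frac\mu2\|q_t-p\|^2\le t+\langle v,q_t-p\rangle .$$
Hence $(q_t)$ and $(w_t)$ are bounded. By Eq. 5, the right-hand side is less than $\delta$ for small $t$. For such $t$,
$$\|w_t-v\|\le\sqrt{2\mu\delta}\le\sqrt{2\delta},\qquad \|w_t-v\|\,\|q_t-p\|\le\delta,\qquad \|w_t-v\|\,\|p\|\le2\delta .$$
Since $\|s(x+tw_t)\|\le\|q_t\|$, it follows that
$$\langle w_t,s(x+tw_t)\rangle\le\langle v,s(x+tw_t)\rangle+3\delta.$$
By Eq. 5 again, the upper limit of the right-hand side is at most $\sigma+3\delta$. Letting $\delta\downarrow0$ ends the proof. □

**Corollary 3.3** *Let $s$ be a minimal section of $T$. Then Eq. 1 holds for every $x\in\mathrm{Dom}(T)$ and $x^*\in X^*$. Moreover, $T$ is the only maximal monotone operator with domain $\mathrm{Dom}(T)$ which contains the graph of $s$.*

*Proof* The hypothesis in Eq. 1 gives $\langle w,s(x+tw)\rangle\ge\langle w,x^*\rangle$ for $t>0$. By Theorem 3.2, $\sigma_{T(x)}\ge\langle\cdot,x^*\rangle$, that is, $x^*\in T(x)$. If $S$ is maximal monotone, has domain $\mathrm{Dom}(T)$ and contains the graph of $s$, the first assertion gives $S\subset T$. Hence $S=T$. □

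## 4 Returning Sequences

Our counterexamples to Eq. 1 will be built from the following configuration.

**Definition 4.1** A sequence $(x_m)_{m\ge0}$ of nonzero vectors of $X$ is *returning* if
$$x_m\perp\mathrm{span}\{x_0,\dots,x_{m-1}\}\quad\forall m\ge1,\qquad\qquad \liminf_{m\to\infty}\|x_0+\dots+x_m\|=0 .$$

By Pythagoras' theorem, a Hilbert space contains no returning sequence. The order in the orthogonality relation matters, since the opposite order defines monotone basic sequences. We begin with a finite approximation to a returning sequence.

**Lemma 4.2** *Suppose that $X$ is not isomorphic to a Hilbert space. Let $F\subset X$ be a finite-dimensional subspace, $Z\subset X$ a closed subspace of finite codimension and $0<\varepsilon<1$. There are unit vectors $\zeta,h_1,\dots,h_k\in Z$ such that*
$$h_i\perp F+\mathrm{span}\{\zeta,h_1,\dots,h_{i-1}\}\quad(1\le i\le k),\qquad \mathrm{dist}(\zeta,\mathrm{span}\{h_1,\dots,h_k\})<\varepsilon .$$

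*Proof* Let $d=\dim F$ and $M=(d+1)/\varepsilon$. The space $Z$ is not isomorphic to a Hilbert space. By Theorem 2.3, it has a finite-dimensional subspace $A$ onto which it admits no projection of norm at most $M$. Then some finite-dimensional $B$ with $A\subset B\subset Z$ admits no such projection onto $A$ either. Otherwise, a pointwise limit of these projections, along an ultrafilter refining the order filter of the subspaces $B$, would be such a projection on $Z$.

Using Theorem 2.2, choose successively unit vectors $h_i\in B$ with
$$h_i\perp F+A+\mathrm{span}\{h_1,\dots,h_{i-1}\},$$
for as long as the subspace on the right has dimension less than $\dim B$. Let $G$ be the span of the vectors $h_1,\dots,h_k$ so obtained. Then $A\cap G=\{0\}$, and $A\oplus G$ has codimension at most $d$ in $B$.

Lifting an Auerbach basis of $B/(A\oplus G)$ to unit vectors of $B$ gives a projection $Q$ of $B$ onto $A\oplus G$ with $\|Q\|\le d+1$. Let $P$ be the projection of $A\oplus G$ onto $A$ along $G$. Since $\|PQ\|>M$, we have $\|P\|>1/\varepsilon$. Hence $\|\zeta+h\|<\varepsilon$ for some unit vector $\zeta\in A$ and some $h\in G$. □

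**Theorem 4.3** *If $X$ is not isomorphic to a Hilbert space, then $X$ contains a returning sequence.*

*Proof* Fix $v_0\in X$ and $u_0\in X^*$ with $\langle v_0,u_0\rangle=1$. We will construct integers $0=k_0<k_1<\cdots$, vectors $v_n$, and, for $j\ge1$, nonzero vectors $e_j$ and functionals $u_j$ of norm one. Writing
$$E_n=\mathrm{span}\{e_1,\dots,e_{k_n}\},\qquad \rho_n=\mathrm{dist}(v_n,E_n),$$
we require for all $n\ge0$:

1. $\langle v_n,u_0\rangle=1$ and, for $1\le j\le k_n$, the functional $u_j$ vanishes at $v_n,e_1,\dots,e_{j-1}$ and satisfies $\langle e_j,u_j\rangle=\|e_j\|$;
2. $\|v_{n+1}-v_n\|=6\rho_n$ and $\rho_{n+1}\le\rho_n/20$;
3. the projection $Q_n:E_{n+1}\to E_n$ which annihilates $e_j$ for $k_n<j\le k_{n+1}$ has norm at most $10$.

Item 1 implies that $v_n,e_1,\dots,e_{k_n}$ are linearly independent, so $\rho_n>0$.

Suppose that item 1 holds for $n$, and let $F=E_n+\mathbb Rv_n$. Take finitely many functionals of norm one such that, at each $a\in F$, one of them is at least $\|a\|/2$. Let $Z$ be the intersection of their kernels with those of $u_0,\dots,u_{k_n}$. As in Mazur's construction of basic sequences,
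$$\|a\|\le2\|a+z\|,\qquad\|z\|\le3\|a+z\|,\qquad\forall a\in F,\ z\in Z. \tag{6}$$
Take $\zeta,h_1,\dots,h_k$ from Lemma 4.2 with $\varepsilon=1/240$, and define
$$G=\mathrm{span}\{h_1,\dots,h_k\},\qquad \xi=6\rho_n\zeta,\qquad v_{n+1}=v_n+\xi .$$

One more vector is needed to link the new block to the previous ones. Let $p_n$ be a point of $E_n$ nearest to $v_n$, and let $r=v_n-p_n$. Let $e+\tau(r+\xi)$, with $e\in E_n$, be a point nearest to $r$ in the subspace $E_n+\mathbb R(r+\xi)=E_n+\mathbb Rv_{n+1}$. Define
$$a_0=(1-\tau)r-e\in F,\qquad h_0=r-e-\tau(r+\xi)=a_0-\tau\xi .$$
Then $h_0\perp E_n+\mathbb Rv_{n+1}$ and $\|h_0\|\le\|r\|=\rho_n$. Using Eq. 6 we obtain
$$\|a_0\|\le2\rho_n,\qquad|\tau|\le\frac12,\qquad \mathrm{dist}(a_0,E_n)=(1-\tau)\rho_n\ge\frac{\rho_n}2 . \tag{7}$$
In particular $a_0\neq0$, and so $h_0\ne0$ by Eq. 6.

Append $h_0,h_1,\dots,h_k$, in this order, to the list of the $e_j$. Since $v_{n+1},h_0\in F+\mathbb R\zeta$, each new $e_j$ satisfies $e_j\perp\mathrm{span}\{v_{n+1},e_1,\dots,e_{j-1}\}$, and the Hahn–Banach theorem provides $u_j$. The old functionals vanish at $\xi$. Hence item 1 holds for $n+1$.

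From the identity $(1-\tau)(r+\xi)=h_0+e+\xi$ we get
$$\rho_{n+1}=\mathrm{dist}(r+\xi,E_{n+1})\le2\,\mathrm{dist}(\xi,G)\le\rho_n/20,$$
which proves item 2.

For item 3, take $x=a+\alpha h_0+h$ with $a\in E_n$ and $h\in G$. Then $x$ is the sum of $a+\alpha a_0\in F$ and $h-\alpha\tau\xi\in Z$, so $\|a+\alpha a_0\|\le2\|x\|$. Now Eq. 7 gives first $|\alpha|\rho_n\le4\|x\|$ and then $\|a\|\le10\|x\|$. This completes the construction.

By item 2, $(v_n)$ and $(p_n)$ converge to the same vector $v$. By item 1, $v\ne0$ and
$$e_j\perp\mathrm{span}\{v,e_1,\dots,e_{j-1}\},\qquad\forall j\ge1. \tag{8}$$
It remains to expand $v$ along the $e_j$. Item 2 gives $\|p_{N+1}-p_N\|\le8\rho_N$. Therefore, for $N\ge n$,
$$\|Q_n\cdots Q_N(p_{N+1}-p_N)\|\le10^{N+1-n}\cdot8\rho_N\le80\cdot2^{n-N}\rho_n .$$
The operator $Q_n\cdots Q_N$ retains the first $k_n$ coordinates with respect to $(e_j)$. Summing over $N\geq n$, we conclude that the $j$-th coordinate of $p_N$ has a limit $\theta_j$ for every $j$, and that
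$$\Big\|\sum_{j\le k_n}\theta_je_j-p_n\Big\|\le160\rho_n .$$
Hence $\sum_{j\le k_n}\theta_je_j\to v$. Infinitely many $\theta_j$ are nonzero, because $v,e_1,e_2,\dots$ are linearly independent by Eq. 8. Thus $-v$, followed by the nonzero vectors $\theta_je_j$ in their order, is a returning sequence. □

In a Hilbert space, an arbitrarily small change of the norm suffices to produce such a sequence.

**Proposition 4.4** *Let $(H,|\cdot|)$ be an infinite-dimensional Hilbert space and $\varepsilon>0$. There is a uniformly convex and uniformly smooth norm on $H$ with*
$$(1+\varepsilon)^{-1}|\cdot|\le\|\cdot\|\le|\cdot| \tag{9}$$
*for which $H$ contains a returning sequence.*

*Proof* Take $p>2$ with $2^{1/2-1/p}\le1+\varepsilon$, and let $Y=(\mathbb R^2,\|\cdot\|_p)$. Write $H$ as an orthogonal sum $L_2([0,1];\mathbb R^2)\oplus H'$ and give it the norm of $L_2([0,1];Y)\oplus_2H'$. This norm satisfies Eq. 9, and both it and its dual are uniformly convex [5]. We will find a returning sequence in $L_2([0,1];Y)$.

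Let $\gamma=2^{2/p-1}<1$. The duality mapping $J_Y$ commutes with multiplication by real scalars, is the identity on the coordinate axes, and maps $(1,\pm1)$ to $\gamma(1,\pm1)$. So the vectors
$$a_1^\pm=(1,\pm1),\qquad a_2^\pm=(-\gamma,0),\qquad a_3^\pm=(0,\mp\gamma)$$
satisfy $\sum_iJ_Y(a_i^\pm)=0$ and $\sum_ia_i^\pm=(1-\gamma)(1,\pm1)$. Write $y=\alpha_+(y)(1,1)+\alpha_-(y)(1,-1)$, and let $A$ be chosen uniformly at random among the six linear maps
$$y\mapsto-\frac{6}{1-\gamma}\,\alpha_\pm(y)\,a_i^\pm,\qquad i=1,2,3.$$
Then
$$\mathbb E\,Ay=-y,\qquad\mathbb E\,J_Y(Ay)=0,\qquad\forall y\in Y. \tag{10}$$
Since $\|\cdot\|_p^2$ is continuously differentiable, $\mathbb E\|y+tAy\|_p^2=1-2t+o(t)$ uniformly for $\|y\|_p=1$. Fix $t\in(0,1)$ such that $\mathbb E\|y+tAy\|_p^2\le(1-t)\|y\|_p^2$ for all $y\in Y$.

Let $A_1,A_2,\dots$ be independent copies of $A$ defined on $[0,1]$, and let $x_0=y_0$ be a nonzero constant function. Define
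$$x_m=tA_my_{m-1},\qquad y_m=y_{m-1}+x_m .$$
By independence, $\|y_m\|^2\le(1-t)^m\|y_0\|^2\to0$. Any $e\in\mathrm{span}\{x_0,\dots,x_{m-1}\}$ is a function of $A_1,\dots,A_{m-1}$. So the subgradient inequality and Eq. 10 give
$$\|x_m+e\|^2\ge\|x_m\|^2+2\,\mathbb E\langle e,J_Y(x_m)\rangle=\|x_m\|^2 .$$
Finally, if $y_{m-1}\ne0$, then $x_m\neq0$, because its conditional expectation given $A_1,\dots,A_{m-1}$ is $-ty_{m-1}$. In that case also $\|y_m\|\ge\|x_m\|>0$. By induction, all the $x_m$ are nonzero. □

## 5 Principal Sections in General Banach Spaces

From a returning sequence we will build a locally polyhedral set $K\subset X^*$ and a half-space which cuts off part of $K$, yet contains all points of least norm of all faces of $K$ exposed by elements of $X$.

**Theorem 5.1** *Suppose that $X$ contains a returning sequence. Then there are proper lower semicontinuous sublinear functions $f,g$ on $X$ such that $T=\partial f$ and $S=\partial g$ have the following properties:*

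1. $\mathrm{Dom}(T)\subset\mathrm{Dom}(S)\subset\overline{\mathrm{Dom}(T)}$,
2. *$S^0(y)=T^0(y)$ for every $y\in\mathrm{Dom}(T)$,*
3. *$(v,0)\in S\setminus T$ for some $v\in X$.*

*In particular, no minimal section of $T$ is principal.*

*Proof* Let $(x_m)_{m\ge0}$ be returning. Define
$$\kappa_m=2-2^{-m},\qquad z_m=\kappa_m(x_0+\dots+x_m),$$
so that $\liminf\|z_m\|=0$. For $m\ge1$, let $\delta_m=\kappa_m/\kappa_{m-1}-1>0$ and
$$w_m=z_m-z_{m-1}=\kappa_mx_m+\delta_mz_{m-1}. \tag{11}$$
The vectors $z_{m-1},w_1,\dots,w_{m-1}$ lie in $\mathrm{span}\{x_0,\dots,x_{m-1}\}$. Therefore
$$d_m:=\mathrm{dist}(w_m,\mathrm{span}\{w_1,\dots,w_{m-1}\})\ge\kappa_m\|x_m\|>0. \tag{12}$$
Let $C$ be the cone of finite nonnegative combinations of the $w_j$, $j\ge1$.

Choose $c_j\in(0,1)$ recursively, with $c_j\|w_j\|\le2^{-j}c_md_m$ whenever $1\le m<j$. Then
$$\sum_{j>m}c_j\|w_j\|\le\frac{c_md_m}2,\qquad\forall m\ge1. \tag{13}$$
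Define $v=-z_0-\sum_{j\ge1}c_jw_j$. For every $m\ge1$,
$$v=\sum_{j<m}(1-c_j)w_j-z_{m-1}-\sum_{j\ge m}c_jw_j . \tag{14}$$
Letting $m\to\infty$ along a subsequence on which $z_{m-1}\to0$, we see that $v\in\overline C$.

By Eq. 11, $-z_{m-1}=(\kappa_mx_m-w_m)/\delta_m$. Substituting this in Eq. 14 and using Eqs. 12 and 13, we obtain for all $u\in X^*$
$$\langle v,u\rangle\le\sum_{j<m}(1-c_j)\langle w_j,u\rangle+M_m\big(d_m\|u\|-\langle w_m,u\rangle\big)-\frac{c_m}2\langle w_m,u\rangle, \tag{15}$$
where $M_m=1/\delta_m+c_m/2$.

Next we choose numbers $b_m>0$ and functionals $u_m$ recursively. By Eq. 12 and the Hahn–Banach theorem, there are $\varphi_m,\psi_m\in X^*$ with $\|\varphi_m\|=1/d_m$ and
$$\langle w_m,\varphi_m\rangle=1,\quad\langle w_m,\psi_m\rangle=0,\qquad \langle w_j,\varphi_m\rangle=0,\quad\langle w_j,\psi_m\rangle=b_j\quad(j<m).$$
Take $b_m$ so large that
$$b_m\ge\|w_m\|\max\{m,\|u_1\|,\dots,\|u_{m-1}\|\},\qquad \frac{c_m}2b_m>\sum_{j<m}b_j+M_md_m\|\psi_m\|, \tag{16}$$
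and let $u_m=b_m\varphi_m+\psi_m$. Define
$$K=\{u\in X^*\mid\langle w_j,u\rangle\le b_j\ \ \forall j\ge1\},\qquad K'=\{u\in K\mid\langle v,u\rangle\le0\},$$
and let $f=\sigma_K$, $g=\sigma_{K'}$. Both sets are convex, weak-∗ closed and contain $0$. We have $\langle w_j,u_m\rangle=b_j$ for $j\le m$. So, by the first inequality in Eq. 16, $K$ contains every $u_m$, as well as the unit ball of $X^*$.

Since $d_m\|u_m\|\le b_m+d_m\|\psi_m\|$, Eq. 15 and the second inequality in Eq. 16 yield
$$u\in K,\quad\langle w_m,u\rangle=b_m,\quad\|u\|\le\|u_m\|\qquad\Longrightarrow\qquad\langle v,u\rangle<0. \tag{17}$$
Taking $u=u_m$, we see in particular that $v\ne0$.

Let $y=\sum_{j\le m}\theta_jw_j$ with all $\theta_j\ge0$ and $\theta_m>0$. Then $f(y)=\sum_{j\le m}\theta_jb_j=\langle y,u_m\rangle$. By Eq. 3, $u_m\in T(y)$, and every $u\in T(y)$ satisfies $\langle w_m,u\rangle=b_m$. Hence Eq. 17 gives $T^0(y)\subset K'$. This inclusion also holds for $y=0$, because $T^0(0)=\{0\}$. Therefore, for every $y\in C$,
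$$g(y)=f(y),\qquad S(y)=T(y)\cap K',\qquad S^0(y)=T^0(y)\ne\emptyset. \tag{18}$$

To identify the domains, take $(y,u)\in T$ and an integer $N>\|u\|$. By Eq. 16, the constraints of $K$ with index $j>N$ hold throughout the ball of radius $N$. So, if $u'\in X^*$ and $\langle w_j,u'\rangle\le0$ for $j\le N$, then $u+tu'\in K$ for small $t>0$, and Eq. 3 gives $\langle y,u'\rangle\le0$. Finitely generated cones are closed, so the separation theorem shows that $y$ is a nonnegative combination of $w_1,\dots,w_N$. Thus $\mathrm{Dom}(T)=C$. The same argument, with the additional constraint defining $K'$, gives
$$\mathrm{Dom}(S)\subset C+[0,\infty)v\subset\overline C .$$
Together with Eq. 18, this proves items 1 and 2.

Item 3 follows from Eq. 3, since $g(v)=0$ while $f(v)\ge\|v\|>0$. Finally, let $s$ be a minimal section of $T$. The monotone operator $S$ contains both $(v,0)$ and the graph of $s$. Hence Eq. 1 fails at $(x,x^*)=(v,0)$. □

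If $X^*$ is strictly convex, Proposition 3.1 gives this example a direct meaning for the regularizations. The distinct operators $T$ and $S$ have domains with the same closure, and $T_\lambda(y)$ and $S_\lambda(y)$ have the same weak-∗ limit as $\lambda\downarrow0$ at every $y$ where $T_\lambda(y)$ stays bounded.

We turn to a sufficient condition. The case $F=\{0\}$ of the next theorem is [2, Proposition 2.7]. We adapt the proof given there, applying the resolvent at a perturbed midpoint.

**Theorem 5.2** *Let $(H,|\cdot|)$ be a Hilbert space, identified with its dual, and let $P_F$ be the orthogonal projection onto a finite-dimensional subspace $F$. Let $X$ be $H$ with an equivalent norm whose dual norm $\|\cdot\|_*$ satisfies, for some $\delta>0$,*
$$|P_Fu|\le\delta|u|\quad\Longrightarrow\quad\|u\|_*=|u|. \tag{19}$$
*Then every minimal section of every maximal monotone operator $T:X\rightrightarrows X^*$ is principal.*

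*Proof* Let $s$ be a minimal section, and let $x\in\overline{\mathrm{Dom}(T)}$ and $x^*$ satisfy the hypothesis in Eq. 1. Fix $(q_0,q_0^*)\in T$. By maximality, it suffices to prove that $\langle x-q_0,x^*-q_0^*\rangle\ge0$.

Let $L$ be the closed span of $\mathrm{Dom}(T)-x$. Since $F$ is finite-dimensional, there are $(q_i,q_i^*)\in T$, $i\ge1$, such that the closed span of the vectors $q_i-x$ contains the orthogonal projection $P_L(F)$ of $F$ on $L$. Choose $\beta_i>0$ with
$$\sum_{i\ge1}\beta_i=1,\qquad\sum_{i\ge1}\beta_i(1+|q_i|)(1+|q_i^*|)<\infty.$$
For $0<\eta<1$, let $\alpha_0=1-\eta$, $\alpha_i=\eta\beta_i$ for $i\geq 1$, and
$$z=\frac12x+\frac12\sum_{i\ge0}\alpha_iq_i,\qquad y_n=(I+n^{-1}T)^{-1}(z).$$
By [2, Theorem 2.2], $\overline{\mathrm{Dom}(T)}$ is convex and these resolvents converge pointwise to the identity on it. So $y_n\to z$. We claim that
$$\liminf_{n\to\infty}\,\langle y_n-z,s(y_n)\rangle\le0. \tag{20}$$

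Let $m_n$ be the point of $T(y_n)$ which minimizes $|\cdot|$. If $(m_n)$ has a bounded subsequence, so does $(s(y_n))$, and Eq. 20 follows. Suppose then that $|m_n|\to\infty$, and let $\nu$ be a weak cluster point of $m_n/|m_n|$.

Maximality gives $T(y_n)+L^\perp=T(y_n)$, so $m_n\in L$ and $\nu\in L$. Dividing the monotonicity inequality by $|m_n|$ and passing to the limit, we get $\langle z-q,\nu\rangle\ge0$ for all $q$ in $\mathrm{Dom}(T)$, hence for all $q$ in its closure. On the other hand,
$$\langle z-x,\nu\rangle+\sum_{i\ge0}\alpha_i\langle z-q_i,\nu\rangle=0,$$
so every term vanishes. Thus $\nu$ is orthogonal to all $q_i-x$, and therefore to $P_L(F)$. As $\nu\in L$, this means $P_F\nu=0$.

Since $P_F$ has finite rank, it follows that $|P_Fm_n|<\delta|m_n|$ for large $n$. For such $n$, the norms $\|\cdot\|_*$ and $|\cdot|$ agree near $m_n$ by Eq. 19. Then $m_n$ is a strict local minimizer of $\|\cdot\|_*$ on the convex set $T(y_n)$, hence its only global minimizer, and $s(y_n)=m_n$. Since $n(z-y_n)\in T(y_n)$, we have $\langle n(z-y_n),m_n\rangle\ge|m_n|^2$. This proves Eq. 20.

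The hypothesis on $(x,x^*)$ and the monotonicity of $T$ give
$$\begin{aligned}2\langle y_n-z,s(y_n)\rangle&=\langle y_n-x,s(y_n)\rangle+\sum_{i\ge0}\alpha_i\langle y_n-q_i,s(y_n)\rangle\\&\ge\langle y_n-x,x^*\rangle+\sum_{i\ge0}\alpha_i\langle y_n-q_i,q_i^*\rangle .\end{aligned}$$
Using Eq. 20, we obtain
$$0\ge\langle z-x,x^*\rangle+\sum_{i\ge0}\alpha_i\langle z-q_i,q_i^*\rangle.$$
As $\eta\downarrow0$, $z$ tends to $(x+q_0)/2$ and the right-hand side tends to $-\frac12\langle x-q_0,x^*-q_0^*\rangle$. □

We say that a norm has *property (P)* if, for this norm, every minimal section of every maximal monotone operator of type (D) is principal.

**Theorem 5.3** *For a real Banach space $X$, the following conditions are equivalent:*

1. *$X$ is isomorphic to a Hilbert space,*
2. *some equivalent norm on $X$ has property (P),*
3. *for some equivalent norm on $X$, the subdifferential of each proper lower semicontinuous sublinear function has at least one principal minimal section.*

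*Proof* Item 1 implies item 2 by Theorem 5.2 with $F=\{0\}$. Item 2 implies item 3 because subdifferentials are of type (D). If item 1 fails, Theorem 4.3 provides a returning sequence for each equivalent norm, and Theorem 5.1 shows that item 3 fails. □

**Corollary 5.4** *All equivalent norms on $X$ have property (P) if and only if $X$ is finite-dimensional. Moreover, if $(H,|\cdot|)$ is an infinite-dimensional Hilbert space and $\varepsilon>0$, the norms satisfying Eq. 9 include*

1. *a uniformly convex and uniformly smooth norm without property (P),*
2. *a norm with property (P) which is not induced by an inner product.*

*Proof* Item 1 follows from Proposition 4.4 and Theorem 5.1. For item 2, take $e\in H$ with $|e|=1$ and consider the norm whose dual is
$$\|u\|_*=\max\{|u|,(1+\varepsilon)|\langle e,u\rangle|\}.$$
It satisfies Eq. 9, and Eq. 19 holds with $F=\mathbb Re$ and $\delta=(1+\varepsilon)^{-1}$. It is not induced by an inner product, because its dual is not strictly convex.

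If $X$ is finite-dimensional, give it any inner product and apply Theorem 5.2 with $F=X$ and $\delta=1/2$. If $X$ is infinite-dimensional, an equivalent norm without property (P) is given by item 1 when $X$ is isomorphic to a Hilbert space, and by Theorem 5.3 otherwise. □

By Theorem 5.1, the absence of returning sequences is necessary for a given norm to have property (P). We do not know whether it is also sufficient.
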